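# Necessary and Sufficient Memory for Bayes Risk Consistency and Optimal Rates of Recursive Classification Rules

Claude

*Autonomous unpublished manuscript*

*Abstract*— **It is proved that a recursive rule for $M$ classes can be Bayes risk consistent for all distributions, weakly or strongly, if and only if it keeps at least $M+1$ states at the point being classified. For $\beta$-Hölder posterior probabilities on $R^d$, the minimax excess risk with $s$ states is of exact order $(\log n)^{-(s-M)}$ when $s\ge M$ is fixed, and of exact order**

$$\max\left\{n^{-\beta/(2\beta+d)},\ (ns)^{-\beta/(3\beta+d)}\right\}$$

**when $s$ grows at least as a power of $n$. Thus the optimal nonparametric rate is attainable if and only if $s$ is at least of order $n^{\beta/(2\beta+d)}$.**

## I. Introduction

A recursive classification rule discards each observation after using it. Two questions arise about what the rule retains: how much memory is needed for Bayes risk consistency (BRC), and how the rate of convergence depends on that memory.

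Distribution-free BRC goes back to Stone [16]. Recursive kernel rules were studied by Wolverton and Wagner [18], Krzyżak and Pawlak [14], and Greblicki and Pawlak [10]. The rule in [10] keeps only $M$ sums at the point being classified, but the conditions given there for its consistency drive the total of these sums to infinity. Its memory is finite-dimensional without being finite. Optimal rates with unrestricted memory can be found in Yang [19] and Audibert and Tsybakov [2].

Finite memory has been examined mainly for parametric tests (see the survey of Berg *et al.* [3]). Cover [7] tested the bias of a coin with four states, and Koplowitz [13] showed that $m+1$ states are necessary and sufficient for $m$ hypotheses about a coin. The smallest bias detectable in $n$ tosses was studied by Brody and Verbin [6] and Steinberger [15] for a fixed number of states, and by Braverman *et al.* [4], [5] for a growing number.

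In this paper we treat both questions for nonparametric classification, over all recursive rules. We find the exact number of states needed for distribution-free BRC and show that each further state improves the rate by exactly one factor of $\log n$. We also determine, up to constants, the tradeoff between risk and polynomially growing memory.

## II. Classification Rules

Let $(\theta,X)$ take values in $\{1,\dots,M\}\times R^d$, $M\ge2$, and let $(\theta_1,X_1),(\theta_2,X_2),\dots$ be independent copies of it. Write $\mu$ for the law of $X$ and $r_m(x)=P\{\theta=m\mid X=x\}$. The norm is $l_\infty$, $S_h(x)$ is the closed ball of radius $h$ about $x$, and logarithms are natural.

An *$s$-state rule* is given by arbitrary Borel functions $F_n,G_n$ through

$$T_n(x)=F_n\big(x,T_{n-1}(x),\theta_n,X_n\big)\in\{1,\dots,s\},\qquad \psi_n(x)=G_n\big(x,T_n(x)\big),\tag{1}$$

where $T_0(x)=1$ and $\psi_n(x)$ is the class assigned to $x$. The recursive kernel rule has this form, with the vector of sums

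$$\sum_{i=1}^n I_{\{\theta_i=m\}}K\left(\frac{x-X_i}{h(i)}\right),\qquad m=1,\dots,M,$$

in place of $T_n(x)$. As in that rule, $x$ and $n$ are available to the update. Without $n$, no finite memory suffices even for a coin (Hellman and Cover [11]).

Put $L_n(x)=1-r_{\psi_n(x)}(x)$ and $R^*(x)=1-\max_m r_m(x)$, and let $L_n$ and $R^*$ be their $\mu$-integrals. Weak BRC means $L_n\to R^*$ in probability, and strong BRC means the same almost surely.

For rates, fix $0<\beta\le1$, $0<c_0\le1$, and $c_1>0$. Let $\mathcal P$ consist of the distributions for which

$$\mu(S_h(x))\ge c_0h^d,\qquad |r_m(x)-r_m(y)|\le c_1\|x-y\|^\beta\tag{2}$$

for all $m$, all $0<h\le1$, and all $x,y$ in the support of $\mu$. Define

$$\mathcal E(n,s)=\inf_{s\text{-state rules}}\ \sup_{\mathcal P}\ (EL_n-R^*),$$

$$\rho(n,s)=\max\left\{n^{-\beta/(2\beta+d)},\ (ns)^{-\beta/(3\beta+d)}\right\}.$$

Positive constants $c,C$ may depend on $M,d,\beta,c_0,c_1$. Any further dependence is shown by a subscript.

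## III. Main Results

Theorem 1 concerns consistency, and Theorems 2 and 3 concern rates.

*Theorem 1:* There is an $(M+1)$-state rule such that, for every distribution of $(\theta,X)$ and $\mu$-almost every $x$,

$$L_n(x)=R^*(x)\ \text{ for all sufficiently large } n,\ \text{almost surely.}\tag{3}$$

No rule with at most $M$ states is weakly BRC for all distributions in $\mathcal P$.

*Theorem 2:* For every fixed $s\ge M$ and all sufficiently large $n$,

$$c_s(\log n)^{-(s-M)}\le\mathcal E(n,s)\le C_s(\log n)^{-(s-M)}.$$

*Theorem 3:* For all $n$ and $s$,

$$\mathcal E(n,s)\ge c\,\rho(n,s).\tag{4}$$

For every integer $D\ge1$ such that $s\ge12MD\lceil n^{1/D}\rceil$,

$$\mathcal E(n,s)\le C^D\rho(n,s).\tag{5}$$

If $s\ge n^\gamma$ with $\gamma>0$, any fixed $D>1/\gamma$ is admissible for large $n$. Then $\mathcal E(n,s)$ and $\rho(n,s)$ have the same order. If merely $s/\log n\to\infty$, the choice $D=\lceil\delta\log n\rceil$ with arbitrarily small $\delta$ gives $\mathcal E(n,s)=n^{o(1)}\rho(n,s)$.

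By Fubini's theorem and dominated convergence, (3) implies strong BRC. We therefore obtain two corollaries.

*Corollary 1:* The following are equivalent:

a) some $s$-state rule is weakly BRC for all distributions;
b) some $s$-state rule is strongly BRC for all distributions;
c) $s\ge M+1$.

*Corollary 2:* $\mathcal E(n,s_n)=O(n^{-\beta/(2\beta+d)})$ if and only if $\liminf_{n}s_n\,n^{-\beta/(2\beta+d)}>0$.

For example, let $M=2$ and $d=\beta=1$. Two states do not give consistency. The best rate is $1/\log n$ with three states, $(\log n)^{-8}$ with ten, and $n^{-1/4+o(1)}$ with $\log^2n$ states. The optimal rate $n^{-1/3}$ needs, and is reached with, about $n^{1/3}$ states.

The lower bounds are proved for averages over finitely many distributions. By conditioning, they also hold for rules randomized independently of the data.

The rules giving the upper bounds in Theorems 2 and 3 use the horizon $n$. For Theorem 3 with $s=\lceil n^\gamma\rceil$, this can be avoided by restarting at times $2^k$ and storing the last decision, at the cost of a factor $M$ in the number of states. For Theorem 2, one can run the rule of horizon $k$ from time $k^3$ and hold its decision until the next run. This gives the same rate for all $n$ outside a set of density zero. We do not determine the exact rate when $s$ is unbounded but $O(\log n)$.

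The count $M+1$ agrees with that of Koplowitz [13], although Theorem 1 assumes nothing about the distribution. For a coin, the order $(\log n)^{-(s-2)}$ is due to Steinberger [15], who sharpened [6]. That bound does not reflect the number of classes, whereas Theorem 2 shows that each class uses up a whole state.

The cube root in Theorem 3 was discovered for coins by Braverman, Garg, and Zamir [5]. They showed that the required number of states passes from logarithmic to polynomial at bias $n^{-1/3}$, and determined its logarithm up to a constant factor. Lemmas 2 and 5 below determine the number of states itself in the polynomial range: for bias $\epsilon$ it is of order $1/(n\epsilon^3)$.

## IV. Proof of Theorems

### Sufficiency

For fixed $x$ and $h$, put

$$a_m=P\{\theta=m,\ X\in S_h(x)\},\qquad \bar r_m=a_m/\mu(S_h(x)).$$

Under (2), for $x$ in the support of $\mu$,

$$L_n(x)-R^*(x)\le2c_1h^\beta+\max_m\bar r_m-\bar r_{\psi_n(x)}.\tag{6}$$

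A *test* accepts or rejects a block of consecutive observations. A test of depth $0$ is a Borel condition on one observation. A test of depth $p$ is a conjunction of tests of depth $p-1$, or of their negations, on consecutive disjoint blocks.

A test of depth $p$ can be evaluated with $p$ working states and two terminal states, "accept" and "reject," which are not left before the block ends. This is clear for $p=0$. For a conjunction, go to "reject" as soon as a factor fails. When a factor succeeds, wait in one new working state until the next factor begins, or go to "accept" if it was the last.

Now take $M$ states named after the classes, together with $p$ working states. A *challenge $i\to j$* uses a fresh block of observations and a test of depth $p$. If the state at the start of the block is $i$, the test is run with $i$ as "reject" and $j$ as "accept." Otherwise nothing is done. These instructions are compatible, since no class state is left after the first step of the block. The decision in a working state is $i$. Thus any prescribed sequence of challenges is an $(M+p)$-state rule.

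*Theorem 1.* We use the clock to compare the data with prescribed words, a device from [7], [12], [13]. In stage $k=2,3,\dots$, let $h=k^{-1/(4d)}$ and read each observation as the letter $\theta I_{\{X\in S_h(x)\}}\in\{0,\dots,M\}$. Let $\mathcal W_k(i,j)$ be the set of words of length $k$ in which the number of letters $j$ exceeds that of letters $i$ by more than $k^{2/3}$.

For $j=1,\dots,M$ in turn, for each $i\ne j$ and each word in $\mathcal W_k(i,j)$, make a challenge $i\to j$ whose test accepts when the next $k$ letters spell that word. These tests have depth one, so the rule has $M+1$ states. For given $i,j,k$, their acceptance probabilities add up to

$$\pi_k(i,j)=P\{k\text{ independent letters form a word in }\mathcal W_k(i,j)\}.$$

For $\mu$-almost every $x$ we have, as $h\to0$, $\bar r_m\to r_m(x)$ for all $m$ and $\liminf\mu(S_h(x))/h^d>0$ (Devroye [9, Lemmas 2.1 and 2.2]). Fix such an $x$.

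If $r_j(x)<r_i(x)$, then $a_j\le a_i$ for large $k$, and Hoeffding's inequality gives $\pi_k(i,j)\le\exp(-k^{1/3}/2)$. By the Borel–Cantelli lemma, $r_{\psi_n(x)}(x)$ is almost surely nondecreasing from some time on.

Next fix an optimal class $j$, and let $i$ be nonoptimal. Then $k(a_j-a_i)$ is eventually at least a positive multiple of $k^{3/4}$, so $\pi_k(i,j)\to1$. The tests use disjoint blocks. Hence, for large $k$, at least one test attached to $(i,j)$ accepts with probability at least $1-e^{-\pi_k(i,j)}\ge1/2$.

With probability at least $2^{-M}$ this happens for every nonoptimal $i$, and then the decision is optimal at some time in stage $k$. These events are independent for different $k$, so infinitely many of them occur almost surely. This proves (3).

*Theorem 2.* The upper bound is trivial for $s=M$. Let $p=s-M\ge1$ and

$$L=\frac{\log n}{3p+4},\qquad \eta=(2/L)^p,\qquad K=\lceil L/\eta\rceil,\qquad h=e^{-L/(2d)}.$$

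Go through the thresholds $t=e^{-k\eta}$, $1\le k\le K$, in increasing order of $t$ if $p$ is even and in decreasing order if $p$ is odd. At each threshold, for $j=1,\dots,M$ in turn and each $i\ne j$, make a *trial $i\to j$*.

A trial is a series of challenges $i\to j$ with the tests of Lemma 1 (see the Appendix). They are applied to the event $\{\theta=m,X\in S_h(x)\}$, where $m=j$ for even $p$ and $m=i$ for odd $p$. A correct trial therefore fires when $a_j>t$ in the even case, and when $a_i<t$ in the odd case. For large $n$ all trials together use at most $M^2Ke^{3(p+1)L}\le n$ observations. The remaining observations are ignored.

By (2), $a^*=\max_m a_m\ge c_0h^d/M\ge e^{1-L}$ for large $n$. Let $6M\eta\le\delta\le1$. Of the $M$ equal open subintervals of $(\log a^*-\delta,\log a^*)$, one contains no $\log a_m$. Its middle third contains $\log t_0$ for some threshold $t_0$. Call class $m$ *good* if $a_m>t_0$. Good classes satisfy $a_m>a^*e^{-\delta}$, and all classes satisfy $|\log(a_m/t_0)|\ge\delta/(3M)$.

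The final decision is good provided that

1) at $t_0$, every trial from a nongood to a good class fires;
2) at $t_0$ and all later thresholds, no trial from a good to a nongood class fires.

For either parity of $p$, these are correct outcomes in the sense of Lemma 1. At the $l$th threshold after $t_0$, the probability $a$ tested in 2) satisfies $|\log(a/t)|\ge\delta/(3M)+l\eta$. Summing the bound of the lemma, we get

$$P\{a_{\psi_n(x)}\le a^*e^{-\delta}\}\le2M^2Ke^{-L/2}+4M^2e^{-\delta/(3M\eta)}.$$

Moreover, $\max_m\bar r_m-\bar r_{\psi_n(x)}\le\min\{1,\log(a^*/a_{\psi_n(x)})\}$. Integration over $\delta$ bounds the expectation of this difference by

$$6M\eta+12M^3\eta+2M^2Ke^{-L/2}=O(L^{-p}).$$

Since $h^\beta$ is a negative power of $n$, the upper bound follows from (6).

*Theorem 3.* Let $1\le g\le n$, $h=g^{-1/\beta}$, $q=c_0h^d/M$, and $B=\lfloor s/(12M)\rfloor$. Apply Lemma 2 with

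$$A_0=\min\{B,\lfloor g\rfloor\},\qquad A_1=\dots=A_D=\lfloor(g/A_0)^{1/D}\rfloor.$$

The product $G$ of these numbers lies in $[2^{-D}g,g]$, and their sum is at most $2B$.

The rule stores a current class $i$. For $j=1,\dots,M$ in turn, it runs the procedure of Lemma 2 on fresh observations, remaining idle if $i=j$. An observation is read as $+1$ if $X\in S_h(x)$ and $\theta=j$, as $-1$ if $X\in S_h(x)$ and $\theta=i$, and as $0$ otherwise. On output $+1$ the current class becomes $j$. At most $12MB\le s$ states are used.

If two values $\bar r_m$ differ by $\Delta>0$, the smaller is at most $e^{-\Delta}$ times the larger. When $j$ maximizes $\bar r_j$, we also have $a_j\ge q$. By Lemma 2b), after that comparison the expected value of $\max_m\bar r_m-\bar r_i$ is at most $17^{D+1}/G$. By Lemma 2a), each later comparison adds at most $\sup_\Delta\Delta e^{-G\Delta}\le1/G$. Hence (6) gives excess risk at most $C_1^D/g$.

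The number of observations used is at most

$$\frac{M\,160^{D+1}g^3}{qA_0}\le C_2^D\left(g^{2+d/\beta}+g^{3+d/\beta}/s\right).$$

Here $C_1,C_2\ge1$ do not depend on $n,s,D$. For $g=1/(2C_2^D\rho(n,s))$ we have $g\le n$, and the last bound is at most $n$. This proves (5) if $g\ge1$. If $g<1$, then (5) follows from $\mathcal E(n,s)\le1$.

### Necessity

*Theorems 1 and 2.* Consider $M$ Markov chains on $\{1,\dots,w\}$, $w\ge M$, started at $1$, with transition matrices $P_t^j$, $1\le t\le n$, $1\le j\le M$. Call them *$\epsilon$-close* if

$$P_t^j(a,b)\le e^\epsilon P_t^k(a,b)\quad\text{for all }t,j,k,a,b.$$

Their *error* is the average over $j$ of the probability that chain $j$ does not end in state $j$. Let $e_n(w,\epsilon)$ be the infimum of the error over all $\epsilon$-close families. Shorter chains are included by appending identity matrices.

Let $0<\epsilon\le\log2$. Under the $j$th of $M$ distributions, let $X$ be uniform on $[0,1]^d$ and independent of $\theta$, with

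$$P\{\theta=m\}=\frac{\exp(\epsilon I_{\{m=j\}})}{M-1+e^\epsilon}.$$

These distributions belong to $\mathcal P$. Under the $j$th, any decision other than $j$ costs at least $\epsilon/(2M)$. For each $x$, a rule with $s\ge M$ states defines $\epsilon$-close chains, once $G_n(x,\cdot)$ is composed with the last transition. Averaged over the $M$ distributions, its excess risk is thus at least

$$\frac{\epsilon}{2M}\,e_n(s,\epsilon).\tag{7}$$

A rule with fewer than $M$ states is also an $M$-state rule. For $s=M$ and $\epsilon=\log2$, Lemma 3 bounds (7) away from zero uniformly in $n$. Weak BRC therefore fails for one of these $M$ fixed distributions, which completes the proof of Theorem 1. The same bound gives Theorem 2 for $s=M$.

For $s>M$ take $\epsilon=c_s'(\log n)^{-(s-M)}$. If $c_s'$ is small and $n$ is large, Lemma 4 can be applied $s-M$ times, with the closeness parameter staying between $1/n$ and $1/(10s)$. Together with Lemma 3, this yields

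$$e_n(s,\epsilon)\ge e_n(M,\log2)-\frac{2s}{n}\ge\frac1{6M}-\frac{2s}{n}.$$

By (7), Theorem 2 follows.

*Theorem 3.* We use Assouad's construction. Put

$$k=\lceil2\rho(n,s)^{-1/\beta}\rceil,\qquad q=k^{-d},\qquad \epsilon=\tfrac14\min\{c_1,1\}\,k^{-\beta}.$$

By the definition of $\rho$,

$$\epsilon\min\{(2nq)^{1/2},(4nqs)^{1/3}\}\le1/2.\tag{8}$$

Let $X$ be uniform on $[0,1]^d$. Divide this cube into $k^d$ equal cubes $Q$ and give each a sign $\sigma_Q$. For $x\in Q$ put $\varphi(x)=\min\{1,4k\operatorname{dist}(x,\partial Q)\}$ and

$$r_1(x)=\frac{1+\epsilon\sigma_Q\varphi(x)}2,\qquad r_2(x)=1-r_1(x).$$

Since $|r_1(x)-r_1(y)|\le\epsilon\min\{1,2k\|x-y\|\}$, all these distributions belong to $\mathcal P$.

Fix $x\in Q$ with $\varphi(x)=1$, and fix all signs except $\sigma_Q$. An observation can be generated from the symbol $Z$ of Lemma 5, with $\tau=\epsilon\sigma_Q$, as follows. If $Z=0$, draw it from its conditional law outside $Q$. If $Z=\pm1$, draw $X$ uniformly from $Q$, and take $\theta=1$ with probability $(1+Z\varphi(X))/2$ and $\theta=2$ otherwise.

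This mechanism does not involve $\sigma_Q$. By Lemma 5 and (8), the probability of $\psi_n(x)=1$ under $\sigma_Q=1$ exceeds that under $\sigma_Q=-1$ by at most $1/2$. The excess risk at $x$, averaged over $\sigma_Q$, is therefore at least $\epsilon/4$.

The set $\{\varphi=1\}$ has measure $2^{-d}$. Averaging over all signs and integrating over $x$ gives $\mathcal E(n,s)\ge2^{-d-2}\epsilon$, which proves (4).

## Appendix

The first lemma adapts to rare events the amplification by alternating conjunctions used by Valiant [17], Amano [1], and Brody and Verbin [6]. A series of tests on disjoint blocks *fires* if at least one of them accepts.

*Lemma 1:* Let $p\ge1$, let $L$ be sufficiently large in terms of $p$, and let $\eta=(2/L)^p$ and $e^{-L-1}\le t\le e^{-\eta}$. Consider an event, of unknown probability $a$, concerning one observation. There is a series of tests of depth $p$, of total length at most $e^{3(p+1)L}$, which behaves incorrectly with probability at most

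$$2e^{-L/2}+2\exp(-|\log(a/t)|/\eta).$$

For even $p$, correct behavior means firing if $a>t$ and not firing if $a<t$. For odd $p$ the inequalities are reversed.

*Proof:* Let $\phi_0$ accept when the event occurs, and let $\phi_k$ be the conjunction of $N_k$ negated copies of $\phi_{k-1}$. The series consists of $N_{p+1}$ copies of $\phi_p$. By continuity we may assume $0<a<1$. Put $f(u)=-\log(1-e^{-u})$ and

$$u_0(a)=-\log a,\qquad u_k(a)=N_kf(u_{k-1}(a)).$$

Then $\phi_k$ accepts with probability $e^{-u_k(a)}$, and the series fires with probability $1-e^{-u_{p+1}(a)}$. The function $u_{p+1}$ increases for even $p$ and decreases for odd $p$.

Choose $N_k=\lceil L/f(u_{k-1}(t))\rceil$ for $k\le p$ and $N_{p+1}=\lceil1/f(u_p(t))\rceil$. For large $L$ we have $f(\eta)\le L$ and $f(L)\le1$. Hence

$$L\le u_k(t)\le2L\quad(1\le k\le p),\qquad1\le u_{p+1}(t)\le2.$$

Since $f(u)\ge e^{-u}$, each $N_k$ is at most $1+Le^{2L}\le e^{3L}$, which gives the stated length.

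Let $v_k=|\log(u_k(a)/u_k(t))|$. The function $e^uf(u)=\sum_{i\ge1}e^{-(i-1)u}/i$ decreases, so $v_{k+1}\ge|u_k(a)-u_k(t)|$. Thus $v_1\ge|\log(a/t)|$ and

$$v_{k+1}\ge L(1-e^{-v_k})\ge(L/2)\min\{1,v_k\},\qquad1\le k\le p.$$

It follows that $v=v_{p+1}\ge\min\{L/2,|\log(a/t)|/\eta\}$. If the series should fire, it fails to do so with probability at most $\exp(-e^v)\le e^{-v}$. If it should not, it fires with probability at most $u_{p+1}(a)\le2e^{-v}$. ■

In Lemmas 2 and 5, a *procedure* is a time-varying finite-state recursion that reads independent, identically distributed symbols from $\{-1,0,1\}$. Its output is a function of the final state. The idea of nesting votes without storing a stack comes from [5].

*Lemma 2:* Let $A_0,\dots,A_D$ be positive integers with product $G$, and let $0<q\le1$. There is a procedure with at most $6\sum_lA_l$ states, reading at most $160^{D+1}G^3/(qA_0)$ symbols, with the following properties. Let $a_\pm$ be the probabilities of the symbols $\pm1$, and let $0<\lambda\le1$.

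a) If $a_+\le e^{-\lambda}a_-$, then $P\{\text{output}=1\}\le e^{-G\lambda}$.
b) If $a_-\le e^{-\lambda}a_+$ and $a_+\ge q$, then $P\{\text{output}\ne1\}\le17^{D+1}/(G\lambda)$.

*Proof:* Consider a walk $S$ started at $0$ and absorbed at $\pm A$, with steps $\pm1$ of probabilities $p_\pm$ and step $0$ otherwise. After $\lceil40A^2/q\rceil$ steps, output the sign of the absorbing end, or $0$ if there was no absorption. If $p_-\le e^{-y}p_+$ with $y>0$, reflection of paths gives

$$P\{\text{output}=-1\}\le e^{-Ay}P\{\text{output}=1\}.\tag{9}$$

The same holds with the signs interchanged.

Suppose also that $p_++p_-\ge q$. Before absorption, $(S+A)^2$ has drift at least $q$, and $S$ has drift at least $q\tanh(y/2)\ge0.4\,q\min\{y,1\}$. From any starting point, the mean absorption time is therefore at most $5A^2/(qm)$, where $m=\max\{1,A\min\{y,1\}\}$. By Markov's inequality, each stretch of $\lceil10A^2/(qm)\rceil$ steps ends in absorption with conditional probability at least $1/2$. There are at least $m$ such stretches, so

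$$P\{\text{output}=0\}\le2^{-m}\le1/2.\tag{10}$$

Level $0$ of the procedure is this walk with $A=A_0$, driven by the symbols. Level $l\ge1$ is the walk with $A=A_l$ and $1/2$ in place of $q$, driven by independent outputs of level $l-1$. The final output is that of level $D$.

To make one step at level $l$, use $2A_l-1$ time slots, one for each interior position, each as long as a run of level $l-1$. The walk waits for the slot of its position, runs level $l-1$ in that slot, and then waits at its new position. A flag records whether the step has been made. During the run the position need not be stored, because it is determined by the time.

Level $l$ thus adds at most $2(2A_l+1)\le6A_l$ states and multiplies the length by at most $160A_l^3$. Level $0$ has $2A_0+1$ states and length at most $41A_0^2/q$. This gives the stated size and length. Repeated use of (9) gives a).

Under the assumptions of b), inequality (10) applies at every level by induction. Let $b_l$ be the probability that level $l$ does not output $1$. By (9) and (10), $b_0\le2/(A_0\lambda)$. For $l\ge1$ put $y=A_0\cdots A_{l-1}\lambda$ and $A=A_l$, and suppose that $b_{l-1}\le H/y$ with $H\ge1$.

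If $y<16H$, then $m\ge Ay/(16H)$, and (9) and (10) give $b_l\le17H/(Ay)$.

If $y\ge16H$, then $8b_{l-1}\le1/2$. The output is $1$ whenever fewer than $A$ of the first $3A$ steps differ from $+1$. Hence

$$b_l\le(8b_{l-1})^A\le8b_{l-1}/A\le8H/(Ay).$$

In both cases $b_l\le17H/(Ay)$, and b) follows by induction. ■

The next lemma is a quantitative form of the necessity part of Koplowitz's theorem [13].

*Lemma 3:* For all $n$, $e_n(M,\log2)\ge1/(6M)$.

*Proof:* Let $v_t^j$ be the law of chain $j$ at time $t$. Let $E_t$ be the minimum of $\sum_j(1-v_t^j(\sigma(j)))$ over all permutations $\sigma$. Since $E_0=M-1\ge1$, it suffices to show that $E_t\le1/6$ implies $E_{t-1}\le E_t$.

Label the states at time $t$ so that the identity attains the minimum. For each $j$ there is a state $a_j$ with $P_t^j(a_j,j)\ge5/6$. By closeness, $P_t^k(a_j,j)\ge2/3$ for all $k$. The $a_j$ are therefore distinct, and we label the states at time $t-1$ so that $a_j=j$.

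Put $\kappa=\max_{i,k}(1-P_t^k(i,i))\le1/3$, $z_j=1-v_{t-1}^j(j)$, and $z=\sum_jz_j$. Then

$$1-v_t^j(j)\ge(1-z_j)\big(1-P_t^j(j,j)\big)+(1-\kappa)z_j.$$

In particular, $z\le\frac32E_t\le1/4$. By closeness, $1-P_t^j(j,j)\ge\kappa/2$ for some $j$. Summing over $j$ gives

$$E_t\ge3\kappa/8+z-\kappa/4\ge z\ge E_{t-1}.\qquad■$$

Removing a state by conditioning on collisions is the method of [6], [15] for two hypotheses. To treat $M$ hypotheses, we obtain the collisions by sampling the rows of each transition matrix independently.

*Lemma 4:* If $w>M$, $n\ge2$, and $1/n\le\epsilon\le1/(10w)$, then

$$e_n(w,\epsilon)\ge e_n(w-1,C_w\epsilon\log n)-2/n.$$

*Proof:* Take an $\epsilon$-close family. Realize step $t$ of chain $j$ by a random map $f_t$ of $\{1,\dots,w\}$ into itself, whose values $f_t(a)$ are independent with laws $P_t^j(a,\cdot)$. The laws $\nu_t^j$ of these maps satisfy $\nu_t^j\le e^\alpha\nu_t^k$, where $\alpha=w\epsilon\le1/10$.

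Let $g_t(a)$ be a most probable successor of $a$ under $P_t^1$. Put $\delta_t=1-\nu_t^1(g_t)$ and $\kappa=w^{-w-1}/4$. We claim that some noninjective map $\chi_t$ has

$$\nu_t^1(\chi_t)\ge4\kappa\delta_t.$$

If $g_t$ is not injective, take $\chi_t=g_t$, whose probability is at least $w^{-w}$. Otherwise choose $a$ and $b\ne g_t(a)$ with $P_t^1(a,b)\ge\delta_t/w^2$, and change the value of $g_t$ at $a$ to $b$. This proves the claim.

Consequently $\nu_t^j(\chi_t)\ge2\kappa\delta_t$ for all $j$. We may thus *mark* each step $t$ independently with probability $\kappa\delta_t$, use $\chi_t$ at marked steps, and use the residual law

$$\tilde\nu_t^j(f)=\frac{\nu_t^j(f)-\kappa\delta_tI_{\{f=\chi_t\}}}{1-\kappa\delta_t}$$

at the others. The law of the marks does not depend on $j$. At most half of the mass of $\chi_t$ has been removed, and $1+2(e^\alpha-1)\le e^{2\alpha}$. Therefore

$$\tilde\nu_t^j\le e^{2\alpha}\tilde\nu_t^k,\qquad1-\tilde\nu_t^j(g_t)\le2\delta_t,\qquad\tilde\nu_t^j(g_t)\ge\kappa.\tag{11}$$

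The first two inequalities give $|\tilde\nu_t^j(g_t)-\tilde\nu_t^k(g_t)|\le6\alpha\delta_t$. By the third,

$$\tilde\nu_t^j(g_t)\le\exp(6\alpha\delta_t/\kappa)\,\tilde\nu_t^k(g_t).\tag{12}$$

Let $\ell=(3/\kappa)\log n$. Except with probability $n^2e^{-\kappa\ell}=1/n$ at most, every interval of unmarked steps has $\sum\delta_t\le\ell$. Fix marks with this property, and cut time into blocks ending at the marked steps and at $n$.

At a marked time the state lies in the range of $\chi_t$, which has at most $w-1$ elements. At time $n$, send all states greater than $M$ to $1$, which does not increase the error. After relabeling the intermediate states and filling unused rows identically for all $j$, each block defines transition matrices $Q^j$ on $w-1$ states.

Within a block, let $J$ count the unmarked steps with $f_t\ne g_t$. By (11), $E2^J\le e^{2\ell}$ under every $j$, so $P\{J>6\ell\}\le e^{-2\ell}\le n^{-6}$. By (11) and (12), a sequence of maps with $J\le6\ell$ has likelihood ratio at most $e^{\epsilon'}$ between any two chains, where $\epsilon'=12\alpha\ell+6\alpha\ell/\kappa$. Hence

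$$Q^j(a,b)\le e^{\epsilon'}Q^k(a,b)+n^{-6}.$$

Replace each entry $Q^j(a,b)$ by $(1-n^{-2})Q^j(a,b)+n^{-2}/(w-1)$. This changes the error by at most $1/n$. The new matrices are $(\epsilon'+wn^{-4})$-close, and $\epsilon'+wn^{-4}\le C_w\epsilon\log n$.

The error conditional on the marks is therefore at least $e_n(w-1,C_w\epsilon\log n)-1/n$. Averaging over the marks completes the proof. ■

*Lemma 5:* Let $0<q\le1$ and $0<\epsilon\le1/2$. Under $P_\tau$, let $Z_1,\dots,Z_n$ be independent, equal to $\pm1$ with probabilities $q(1\pm\tau)/2$ and to $0$ otherwise. The output $Y\in\{0,1\}$ of any $s$-state procedure, possibly randomized, satisfies

$$P_\epsilon\{Y=1\}-P_{-\epsilon}\{Y=1\}\le\epsilon\min\{(2nq)^{1/2},(4nqs)^{1/3}\}.\tag{13}$$

*Proof:* By conditioning and continuity, we may assume that the procedure is deterministic, with updates $f_t(a,z)$, and that $q<1$.

We first make the updates monotone by the likelihood ratio argument of Cover, Freedman, and Hellman [8]. Proceed through $t=1,\dots,n$. Suppose that the reachable states at time $t-1$ are ordered by their likelihood ratios $P_\epsilon/P_{-\epsilon}$. The likelihood ratio $\Lambda(a,z)$ of a state and the next symbol is then nondecreasing in both arguments.

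Let $u_\pm(b)$ be the probability under $P_{\pm\epsilon}$ of output $1$ when starting from state $b$ at time $t$. The left side of (13) equals

$$\sum_{a,z}P_{-\epsilon}(a,z)\big[\Lambda(a,z)u_+(f_t(a,z))-u_-(f_t(a,z))\big].$$

Order the states $b$ by $u_+(b)$, and redefine $f_t(a,z)$ as the largest maximizer of $\Lambda(a,z)u_+(b)-u_-(b)$. The sum does not decrease. The new update is a nondecreasing function of $\Lambda$, so the reachable states at time $t$ are again ordered by likelihood ratio.

Finally, output $1$ exactly when the likelihood ratio of the last state exceeds $1$. This again does not decrease the left side of (13), and $Y$ is now nondecreasing in each $Z_t$.

Fix $|\tau|\le\epsilon$ and work under $P_\tau$. Let $\pi_t(a)$ be the probability of state $a$ at time $t-1$. Let $J_t(a)\in\{0,1\}$ be the difference between the outputs obtained from that state with $Z_t=1$ and with $Z_t=-1$. It is a function of $Z_{t+1},\dots,Z_n$. With $H_t(a)=EJ_t(a)$,

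$$\frac{d}{d\tau}P_\tau\{Y=1\}=\frac12\sum_{t,a}q\,\pi_t(a)H_t(a).\tag{14}$$

Each of the symbols $\pm1$ has probability at least $q/4$. A function of $Z_t$ whose values at $\pm1$ differ by $H$ thus has variance at least $qH^2/8$. Apply this to the increments of the martingale $E\{Y\mid Z_1,\dots,Z_t\}$. Since $\operatorname{var}Y\le1/4$,

$$\sum_{t,a}q\,\pi_t(a)H_t^2(a)\le2.\tag{15}$$

Now reveal the symbols in reverse order. The values of $E\{Y\mid Z_t,\dots,Z_n\}$ at $Z_t=\pm1$ differ by $\sum_a\pi_t(a)J_t(a)$, whose square is at least $\sum_a\pi_t^2(a)J_t(a)$. The same argument gives

$$\sum_{t,a}q\,\pi_t^2(a)H_t(a)\le2.\tag{16}$$

The sum in (14) has at most $ns$ terms, and

$$q\pi H=q^{1/3}(q\pi H^2)^{1/3}(q\pi^2H)^{1/3}.$$

By Hölder's inequality, (15), and (16), the sum is at most $(4nqs)^{1/3}$. By the Cauchy–Schwarz inequality and (15), it is also at most $(2nq)^{1/2}$. Integrating (14) over $[-\epsilon,\epsilon]$ gives (13). ■
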